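# Inferable classes of variable-bounded elementary formal systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which syntactic extensions of the length-bounded elementary formal systems (EFS's) can be identified in the limit. We consider every recursively enumerable class of variable-bounded clauses, over at least two symbols, that contains the length-bounded clauses and does not depend on the names of predicates. Two conditions on the lengths of atoms, *confinement* and *local boundedness*, settle the question.

The models of such a class are inferable from complete data if and only if the class is confined. In that case every model is decidable in exponential time. Otherwise no machine can infer even one missing clause of a fixed EFS, although it sees all facts about all predicates. The languages of the class are inferable from positive data, for every fixed set of predicates and every bound on the number of axioms, if and only if the class is confined and locally bounded. We also show that variable-bounded EFS's with a single unary predicate are not inferable, even if negation as failure decides every ground atom.

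## 1. Introduction

A learning system searches a class of hypotheses, usually given by a restriction on the form of rules. It is therefore a basic problem of inductive inference [11] to know which restrictions make learning possible. Arikawa, Shinohara and Yamamoto [2] proposed Smullyan's elementary formal systems [20] as a common framework for such questions. They showed that variable-bounded EFS's define all recursively enumerable languages. They also carried Shapiro's model inference [17] over to these systems, with a complete refinement operator. Completeness of the operator does not imply identification, since the tests of a hypothesis need not terminate. Thus it remained to determine how much of their framework can be learned by any method.

Two general sufficient conditions are known. For complete data, Shapiro's algorithm identifies the $h$-easy models, whose facts have derivations within a fixed recursive bound $h$. Following Blum and Blum [5], he showed such a bound to be necessary only for machines obeying an additional requirement, which he called sufficiency.

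For positive data, Shinohara proved that length-bounded EFS's with a bounded number of axioms are inferable [19]. So are the weakly reducing ones, in which no instance of a body atom is longer than its head [18]. Further sufficient conditions for Prolog programs, some allowing local variables, are given in [3, 12, 13]. The negative results of Cohen [8] concern polynomial time.

In this paper we give necessary and sufficient conditions for the *admissible* classes, those described in the abstract. Call a length $n$ a *barrier* if no resolution step leads from a ground atom of length at most $n$ to an atom of length greater than $n$. A class is *confined* if each of its EFS's has infinitely many barriers. It is *locally bounded* if a bound on the head and on the arities gives a bound on the nonground body atoms. We obtain the following classification.

| Admissible class | Models, from complete data | Languages with boundedly many axioms, from positive data |
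|---|---|---|
| confined and locally bounded | inferable | inferable |
| confined, not locally bounded | inferable | not inferable |
| not confined | not inferable | not inferable |

In particular, whenever some machine infers the models of an admissible class, identification by enumeration does. Bārzdiņš conjectured a statement of this kind for robustly learnable classes of functions. Fulk [10] refuted it, and Ott and Stephan [16] recovered a version under a stronger notion of robustness.

The last row does not follow merely from undecidability. A model inference machine sees the auxiliary predicates, which normally display the computations of the target, and annotated examples can make identification easier [7]. We show that any finite set of clauses with only finitely many barriers, together with length-bounded clauses, can run an arbitrary program so that the whole model depends only on the set the program accepts.

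Section 2 gives the definitions. Section 3 studies barriers and proves the positive results. Section 4 contains the constructions for the negative results, and Section 5 derives the classification.

## 2. Preliminaries

We use the notation of [2]. The alphabet $\Sigma$ is finite and contains two distinct symbols $a$ and $b$. A *term* is a nonempty word of symbols and variables, and substitutions replace variables by terms. Infinitely many predicate symbols of each arity are available, and $\Pi$ denotes a finite set of them. For an atom $A$, $|A|$ is the total length of its arguments, and $o(x,A)$ is the number of occurrences of the variable $x$.

A clause $A\leftarrow B_1,\dots,B_k$ is *variable-bounded* if every variable of the body occurs in $A$. It is *length-bounded* if $|A\theta|\ge\sum_i|B_i\theta|$ for all substitutions $\theta$. In particular, $A\leftarrow B$ is length-bounded if $A$ has at least as many occurrences of symbols as $B$, and at least as many occurrences of each variable.

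We identify an EFS with its finite set $\Gamma$ of axioms. Its *model* $M(\Gamma)$ is the set of provable ground atoms. These are the roots of finite *proof trees*, in which each node and its children form a ground instance of an axiom. For unary $p$, let $L(\Gamma,p)=\{w\mid p(w)\in M(\Gamma)\}$.

**Definition.** A recursively enumerable set $\mathcal C$ of variable-bounded clauses is *admissible* if

1. it contains all length-bounded clauses, and
2. it is closed under replacing the predicate symbol of any one atom by another of the same arity.

An *EFS of* $\mathcal C$ is a finite subset of $\mathcal C$.

The length-bounded, the weakly reducing and the variable-bounded clauses form admissible classes.

**Definition.** A positive integer $n$ is a *barrier* of $\Gamma$ if, in every ground instance $A\leftarrow B_1,\dots,B_k$ of an axiom, $|A|\le n$ implies $|B_i|\le n$ for all $i$. A class is *confined* if each of its EFS's has infinitely many barriers.

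**Definition.** A class is *locally bounded* if, for all $m$ and $r$, the nonground body atoms have bounded length in those of its clauses whose head has length at most $m$ and whose predicates have arity at most $r$.

**Example 2.1.** Consider the least admissible class containing the given clauses.

1. For $p(xx)\leftarrow q(xxa)$, every odd number is a barrier. The class is confined and locally bounded, but not weakly reducing.
2. For $p(xxa)\leftarrow q(xxaa)$, the same holds with the even numbers.
3. For the clauses $p(xx)\leftarrow q(xa^k)$, $k\ge1$, the class is confined, since every $n\ge 2k$ is a barrier of the $k$th clause. It is not locally bounded.
4. For the clauses of (1) and (2) together, no $n\ge2$ is a barrier. The class is not confined.

A *complete presentation* of a model over $\Pi$ lists all ground atoms over $\Pi$ with their truth values. A machine reading it can simulate the oracle ASK of [2] by waiting for the answer.

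**Definition.** The models of $\mathcal C$ are *inferable* if for every $\Pi$ there is a machine with the following property. Given any complete presentation of $M(\Gamma)$, where $\Gamma$ is an EFS of $\mathcal C$ over $\Pi$, its outputs converge to an EFS of $\mathcal C$ with the same model.

They are *weakly inferable* if for every $\Pi$ and unary $p\in\Pi$ there is a machine which, on the same data, outputs an infinite sequence of arbitrary grammars, all but finitely many of which generate $L(\Gamma,p)$.

Inference *from positive data* means identification in the limit from an enumeration of the target, with pauses allowed.

**Definition** ([21, 15]). A class of sets has *finite elasticity* if there are no infinite sequences of elements $w_0,w_1,\dots$ and of members $L_1,L_2,\dots$ such that $w_0,\dots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i\ge1$.

We use three known results.

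**Proposition 2.1** ([21, 15]). *A uniformly decidable family of sets with finite elasticity is inferable from positive data.*

**Proposition 2.2** ([1, 5]). *If a class is inferable from positive data, then each member $L$ has a finite subset $T$ such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$.*

**Proposition 2.3** ([4, 6]). *There is no machine which, given the characteristic function of any recursive set $W$ of positive integers, outputs an infinite sequence of enumeration programs, all but finitely many of which enumerate $W$.*

The last result is stated in [4, 6] for total recursive functions. Our form follows by coding graphs as sets, since a program enumerating the graph of a function yields a program computing it.

## 3. EFS's with barriers

### 3.1. Periodicity of barriers

**Lemma 3.1.** *Let $\Gamma$ be a variable-bounded EFS whose atoms have length at most $c$, and let $n\ge c^2$ not be a barrier. Then there are an axiom with head $A$ and a body atom $B$, a ground substitution $\theta$, and a variable $x$ such that*
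$$|A\theta|\le n<|B\theta|,\qquad o(x,B)\ge o(x,A)\ge1 .$$
*Moreover, $n+c!$ is not a barrier.*

**Proof.** Take $A,B,\theta$ with $|A\theta|\le n<|B\theta|$. Suppose that $o(y,B)<o(y,A)$ for every variable $y$ of $A$. Since $B$ has no other variables,
$$0<|B\theta|-|A\theta|\le c-\sum_y|y\theta| .$$
Hence every $|y\theta|$ is less than $c$, and $n<|B\theta|\le c^2$, a contradiction. So $x$ exists.

Now lengthen $x\theta$ by $c!/o(x,A)$ symbols. This lengthens the head by $c!$ and the body atom by at least $c!$, so $n+c!$ is not a barrier. □

**Theorem 3.1.** *One algorithm decides whether $\alpha\in M(\Gamma)$, given a ground atom $\alpha$ and a variable-bounded EFS $\Gamma$ with infinitely many barriers. For each such $\Gamma$, it runs in time $2^{O(|\alpha|)}$.*

**Proof.** For fixed $\Gamma$ there are $2^{O(n)}$ ground instances of axioms with head of length at most $n$, and they can be listed in time $2^{O(n)}$. So we can test whether $n$ is a barrier. Find the least barrier $n\ge|\alpha|$. Every atom in a proof tree of $\alpha$ has length at most $n$. It therefore suffices to compute the least set closed under the listed instances.

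By Lemma 3.1, the barriers that are at least $c^2$ form an initial segment of the numbers at least $c^2$ in each residue class modulo $c!$. Since there are infinitely many, some residue class consists of barriers from $c^2$ on. Hence $n\le|\alpha|+c^2+c!$. □

### 3.2. Finite elasticity

The next theorem extends those of Shinohara [18, 19]. We keep his idea that clauses with long heads do not affect short facts. Barriers replace his assumption that atoms never grow.

**Theorem 3.2.** *Let $\mathcal C$ be a confined and locally bounded class of variable-bounded clauses. For all $\Pi$ and $\nu$, the models of the EFS's of $\mathcal C$ over $\Pi$ with at most $\nu$ axioms have finite elasticity.*

**Proof.** We first *trim* each EFS $\Gamma$. Delete every axiom having a ground body atom outside $M(\Gamma)$. From the other axioms, delete the ground body atoms and all repetitions of body atoms. The model is unchanged: proof trees from $\Gamma$ can be pruned, and $M(\Gamma)$ is closed under the trimmed axioms.

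Trimming destroys no barrier, so every finite set of trimmed clauses has infinitely many barriers. By local boundedness and variable-boundedness, only finitely many trimmed clauses over $\Pi$, up to variants, have a head of a given length.

Suppose that atoms $\alpha_0,\alpha_1,\dots$ and trimmed EFS's $\Gamma_1,\Gamma_2,\dots$ violate finite elasticity. Write each $\Gamma_i$ as a list of exactly $\nu$ clauses, with repetitions if necessary. Passing to a subsequence $\nu$ times, we obtain an infinite set $I$ of indices along which each position of the list either holds a constant clause or has head length tending to infinity. Let $\Delta$ be the set of constant clauses.

Fix $j$, and take a barrier $n\ge|\alpha_j|$ of $\Delta$. Choose $i\in I$ with $i>j$ so large that all heads in $\Gamma_i\setminus\Delta$ are longer than $n$. In a proof tree of $\alpha_j$ from $\Gamma_i$, a node of length at most $n$ must use a clause of $\Delta$, so its children also have length at most $n$. By induction from the root, $\alpha_j\in M(\Delta)$.

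This holds for every $j$. Thus $\alpha_i\in M(\Delta)\subseteq M(\Gamma_i)$ for $i\in I$, a contradiction. □

## 4. Constructions of EFS's

### 4.1. Guards and counters

Let $q,q'$ be predicate symbols of arity $k$, and let $d_1,\dots,d_k\in\Sigma$. A *guard* $G(q,q';d_1,\dots,d_k)$ is a set of length-bounded clauses, with auxiliary predicates of its own, which derives $q(w_1,\dots,w_k)$ from $q'(w_1,\dots,w_k)$ exactly when $w_i\in d_i^+$ for all $i$. For $k=1$ we take
$$q(d)\leftarrow q'(d),\qquad q(dy)\leftarrow r(y,d),\qquad r(dy,z)\leftarrow r(y,dz),\qquad r(d,z)\leftarrow q'(dz).$$
For larger $k$ we treat the arguments in turn and carry the others along.

Fix a universal counter machine $U$ with $k$ counters and with accepting and rejecting halts [14]. Let $W_e$, for $e\ge1$, be the set of $N$ accepted from the counter values $(N,e,0,\dots,0)$. We assume that $N=0$ is always rejected. Every recursively enumerable set of positive integers is some $W_e$. Every recursive one is $W_e$ for an $e$ on which $U$ halts for all $N$.

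**Lemma 4.1.** *There is a length-bounded EFS with a ternary predicate $\mathrm{acc}$ such that*

1. *every provable $\mathrm{acc}$-atom has the form $\mathrm{acc}(a^N,a^e,b^m)$ with $N\in W_e$, and*
2. *if $N\in W_e$, this atom is provable for all large $m$.*

**Proof.** Represent a counter value $j$ by $a^{j+1}$. For each instruction $\ell$, take a predicate $q_\ell$ with the $k$ counters and one more argument. An increment is expressed by
$$q_\ell(\dots,x_i,\dots,bv)\leftarrow q_{\ell'}(\dots,ax_i,\dots,v).$$
A decrement with a test for zero is expressed by
$$q_\ell(\dots,ax_i,\dots,v)\leftarrow q_{\ell'}(\dots,x_i,\dots,v),\qquad q_\ell(\dots,a,\dots,v)\leftarrow q_{\ell''}(\dots,a,\dots,v).$$
The accepting instruction has the axiom $q_\ell(x_1,\dots,x_k,v)\leftarrow$. For the initial instruction $0$, add
$$\mathrm{acc}'(u,y,b^kv)\leftarrow q_0(au,ay,a,\dots,a,v)$$
and the guard $G(\mathrm{acc},\mathrm{acc}';a,a,b)$.

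All these clauses are length-bounded. The atom $\mathrm{acc}(a^N,a^e,b^m)$ is provable exactly when $U$ accepts with fewer than $m-k$ increments. □

We often use a clause of an admissible class for the sake of a single body atom $B$. To *isolate* $B$ means to give the head and $B$ two new predicate symbols, and to give every other body atom of arity $j$ the symbol $\mathrm{true}_j$, with the axiom $\mathrm{true}_j(x_1,\dots,x_j)\leftarrow$. The resulting clauses belong to the class.

### 4.2. Classes that are not confined

As in Kleene's normal form, we put the index of a program into one clause and search for a bound on its computation. The search has to be driven by clauses we did not choose. They may gain only one symbol at a time, and they may have unifiers that cut and rearrange the data.

**Theorem 4.1.** *Let $\mathcal C$ be admissible and not confined. There are an EFS $\Gamma_0$ of $\mathcal C$, length-bounded clauses $F_1,F_2,\dots$ over its predicates, and positive integers $\kappa,m_0$ such that $\Gamma_e=\Gamma_0\cup\{F_e\}$ satisfies the following.*

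1. $L(\Gamma_e,p)=\{a^{\kappa N}b^{m_0}\mid N\in W_e\}$.
2. *One oracle algorithm, which is not given $e$, decides $M(\Gamma_e)$ with oracle $W_e$.*

**Proof.** Take an EFS of $\mathcal C$ with only finitely many barriers. Let $c$ bound the lengths of its atoms, and choose $n_1\ge c^2$ greater than all its barriers. Put
$$Q=c!,\qquad \kappa=c(c+1)Q,\qquad m_0=n_1+(c+1)Q .$$

*The axioms.* For each $n$ with $n_1\le n<n_1+Q$, take $A,B,\theta,x$ from Lemma 3.1. Isolate $B$, using different new symbols for different $n$. Let $h=Q/o(x,A)$. With new variables $u,v$, define $\eta$ by
$$x\eta=(b\,u^{c+1})^{ch}\;b^{|x\theta|}\,v^{h},\qquad y\eta=b^{|y\theta|}\quad(y\ne x).$$
Take the three clauses
$$t(u^\kappa,\ v^Qb^{\,n+cQ})\leftarrow A\eta, \tag{4.1}$$
$$A\leftarrow\dots,B,\dots, \tag{4.2}$$
$$B\eta\leftarrow s(u^\kappa,\ v^Qb^{\,n+cQ+1}). \tag{4.3}$$

The atom $A\eta$ has $\kappa$ occurrences of $u$, $Q$ occurrences of $v$, and $|A\theta|+cQ\le n+cQ$ occurrences of symbols. Since $o(x,B)\ge o(x,A)$, the corresponding numbers for $B\eta$ are at least $\kappa$, $Q$ and $n+cQ+1$. Thus (4.1) and (4.3) are length-bounded.

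Let $\Gamma_0$ consist of these clauses for all $n$, the axioms for $\mathrm{true}_j$, the guard $G(s,t;a,b)$, the EFS of Lemma 4.1, and
$$p(ub^{m_0})\leftarrow s(u,b^{m_0}).$$
Let $F_e$ be the length-bounded clause
$$s(u^\kappa,\ vb^{\,m_0+e})\leftarrow \mathrm{acc}(u,a^e,v).$$
We claim that the $s$-atoms of $M(\Gamma_e)$ are exactly
$$s(a^{\kappa N},b^m)\qquad(N\in W_e,\ m\ge m_0). \tag{4.4}$$

*These atoms are provable.* Let $N\in W_e$. By $F_e$, the atom (4.4) is provable for all large $m$. Every $m\ge m_0$ can be written as $Qm'+n+cQ$ with $m'\ge1$ and $n_1\le n<n_1+Q$. Put $u=a^N$ and $v=b^{m'}$. Then (4.3), (4.2), (4.1) and the guard derive $s(a^{\kappa N},b^m)$ from $s(a^{\kappa N},b^{m+1})$. Downward induction gives all $m\ge m_0$.

*No other $s$-atom is provable.* We use induction on the height of a proof tree. If the root uses $F_e$, Lemma 4.1 gives the form (4.4).

Otherwise the proof passes through the guard and then through (4.1) for some $n$. The guard forces $u=a^N$ and $v\in b^+$ there, so the root is $s(a^{\kappa N},b^m)$ with $m\ge m_0$. It remains to show that $N\in W_e$.

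The proof continues with a ground instance of (4.2), by some substitution $\zeta$, and then with an instance of (4.3). By the induction hypothesis, this last instance has $u=a^{N'}$ with $N'\in W_e$. Hence some argument of $B\zeta$ contains the factor
$$(b\,a^{(c+1)N'})^{c}\,b .$$
This factor contains $c$ blocks $b\,a^{(c+1)N'}b$, and a boundary between two adjacent symbols lies inside at most one block.

The same argument of $B\zeta$ is a concatenation of at most $c$ pieces, each a symbol of $B$ or a value $y\zeta$. There are at most $c-1$ boundaries between pieces, so one block lies within some $y\zeta$. Since (4.2) is variable-bounded, this block is a factor of an argument of $A\zeta$.

But $A\zeta$ is the instance of $A\eta$ with $u=a^N$ and $v\in b^+$. In that instance, the value of every variable of $A$ begins and ends with $b$. So a maximal run of $a$'s either has length $(c+1)N$, or consists of symbols of $A$ and has length at most $c$. It follows that $N=N'$. This proves the claim, and assertion (1) follows.

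*The oracle algorithm.* Let $\Delta$ be the set of axioms of $\Gamma_0$ whose head predicate is not $s$. By cutting proof trees at their $s$-atoms, we see that $M(\Gamma_e)$ is the least set containing (4.4) and closed under $\Delta$.

Starting from a given ground atom, pass repeatedly from heads to body atoms in ground instances of $\Delta$. Only the clauses (4.2) can increase length. Each path uses such a clause at most once, because it then reaches a $\mathrm{true}_j$-atom, or at most one more step leads to an $s$-atom. So only finitely many atoms are reached, and they can be listed. Decide the $s$-atoms among them by (4.4) and the oracle, and close under $\Delta$. This procedure does not use $e$. □

### 4.3. Classes that are not locally bounded

**Theorem 4.2.** *Let $\mathcal C$ be admissible and not locally bounded. There are $\Pi$ and $\nu$ such that the languages $L(\Gamma,p)$ of EFS's of $\mathcal C$ over $\Pi$ with at most $\nu$ axioms include an infinite language $L$ and, for every finite $T\subseteq L$, a finite language between $T$ and $L$.*

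**Proof.** Let $m$ and $r$ witness the failure of local boundedness. Put
$$K=m^2,\qquad \kappa=m(K+1),\qquad L=\{a^{\kappa(N+1)}\mid N\ge1\}.$$
The guard $G(p,t;a)$ and the axiom $t(u^\kappa a^\kappa)\leftarrow$ define $L$.

Take a clause of $\mathcal C$ with arities at most $r$, a head $A$ of length at most $m$, and a nonground body atom $B$. The length $\ell=|B|$ can be chosen arbitrarily large. Isolate $B$, and let $x$ be a variable with the most occurrences in $B$. Put $x\eta=(bu)^Kb$, and $y\eta=b$ for every other variable $y$. Let $\Gamma$ consist of the isolated clause, the axioms for $\mathrm{true}_j$, the guard $G(p,t;a)$, and the length-bounded clauses
$$t(u^\kappa a^\kappa)\leftarrow A\eta,\qquad B\eta\leftarrow \mathrm{le}(u,a^\ell),$$
$$\mathrm{le}(a,z)\leftarrow,\qquad \mathrm{le}(ay,az)\leftarrow\mathrm{le}(y,z).$$
One set $\Pi$ and one bound $\nu$, depending only on $r$, suffice for all these EFS's.

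The atom $\mathrm{le}(w,a^\ell)$ is provable exactly when $w=a^i$ with $i\le\ell$. Hence $L(\Gamma,p)$ is a subset of $L$ containing $a^{\kappa(N+1)}$ for all $N\le\ell$. We show that it is finite.

If $a^{\kappa(N+1)}\in L(\Gamma,p)$, there are a ground substitution $\zeta$ and an $i\le\ell$ with
$$A\zeta=A\eta\{u:=a^N\},\qquad B\zeta=B\eta\{u:=a^i\}.$$
Suppose that $N>|B\eta\{u:=a^\ell\}|$. For each variable $y$ of $B$, the second equation gives $|y\zeta|<N$. By the first, $y\zeta$ is a factor of an argument of $A\eta\{u:=a^N\}$. The substituted copies of $a^N$ separate that argument into stretches of at most $m$ symbols, and $y\zeta$ meets at most one stretch. So $y\zeta$ contains at most $m$ occurrences of $b$.

Let $\beta$ be the number of $b$'s in $B$. Since $B$ has at most $m$ distinct variables, $B\zeta$ contains at most $\beta+m^2o(x,B)$ occurrences of $b$. But $B\eta\{u:=a^i\}$ contains at least $\beta+(K+1)\,o(x,B)$ of them, a contradiction. □

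### 4.4. One predicate and finite failure

For the full class of variable-bounded clauses, neither auxiliary predicates nor undecidable targets are needed. Call an EFS *decisive* if every fair derivation from an unprovable ground atom is finitely failed. By Theorem 3.2 of [2], refutation and negation as failure then decide every ground atom.

**Theorem 4.3.** *For every recursive set $W$ of positive integers there is a decisive variable-bounded EFS $\Gamma$, with a single unary predicate $p$ and at most one variable in each axiom, such that $L(\Gamma,p)$ is decided from $W$ by a fixed oracle algorithm, and*
$$N\in W\iff b\,a^{2^N}\in L(\Gamma,p).$$

**Proof.** We first give rules about vectors $z=(z_0,\dots,z_k)$ of natural numbers. A rule has the form
$$q(z)\leftarrow q_1(z+d_1),\dots,q_j(z+d_j)\quad\text{if }\gamma(z).$$
Here the $d_t$ are constant integer vectors, and $\gamma$ is a Boolean combination of comparisons of coordinates with constants. We require $\gamma$ to ensure that every $z+d_t$ is nonnegative.

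Regard $z_1,\dots,z_k$ as the counters of $U$ and $z_0$ as a clock. For each instruction $\ell$, let $\mathrm{yes}_\ell(z)$ mean that $U$, started at $\ell$, accepts within $z_0$ steps. Let $\mathrm{run}_\ell(z)$ mean that it has not halted within $z_0$ steps. Both are defined by rules with empty bodies and by rules that execute one instruction and decrease $z_0$.

Choose $e$ such that $W=W_e$ and $U$ halts for all $N$. Write $\mathbf 1_i$ for the unit vectors, and call $z$ *clean* if $z_3=\dots=z_k=0$. Add the following rules, all restricted to clean $z$:

$$
\begin{array}{ll}
\mathrm{top}(z)\leftarrow s(z+e\mathbf 1_2) & \text{if } z_0=z_2=0,\\
s(z)\leftarrow \mathrm{yes}_0(z) & \text{if } z_2=e,\\
s(z)\leftarrow \mathrm{run}_0(z),\ s(z+\mathbf 1_0) & \text{if } z_2=e,\\
s(z)\leftarrow \mathrm{clear}(z) & \text{if } z_2\ne e,\\
\mathrm{clear}(z)\leftarrow \mathrm{clear}(z-\mathbf 1_i) & \text{if } z_i\ge1\quad(i=0,2),\\
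\mathrm{clear}(z)\leftarrow \mathrm{top}(z). &
\end{array}
$$

Then $s(z)$ and $\mathrm{clear}(z)$ hold exactly when $z$ is clean and $z_1\in W$. The atom $\mathrm{top}(z)$ holds exactly when, in addition, $z_0=z_2=0$. So all truth values are computed from $W$ without knowing $e$.

The false atoms have a well-founded ranking in which every rule instance with a false head has a false body atom of smaller rank. Rank them in this order:

1. the $\mathrm{yes}$- and $\mathrm{run}$-atoms, by $z_0$;
2. the clean $s$-atoms with $z_2=e$, by $\max(0,T-z_0)$, where $T$ is the halting time on $z_1$;
3. the $\mathrm{top}$-atoms;
4. the $\mathrm{clear}$-atoms, by $z_0+z_2$;
5. the remaining $s$-atoms.

We now code the rules by prime powers, as in [9, 14]. Take distinct primes $\pi_0,\dots,\pi_k$ with $\pi_1=2$, and let $z(n)$ be the vector of their exponents in $n$. Number the predicates from $1$, with $\mathrm{top}$ first. The word $b^ia^n$ stands for the $i$th predicate applied to $z(n)$.

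Let $R=(\pi_0\cdots\pi_k)^J$, where $J$ exceeds the absolute value of every constant in the rules. Each condition $\gamma(z(n))$ depends only on $n$ modulo $R$. Consider a rule with predicate numbers $i,i_1,\dots,i_j$, and put $\lambda_t=\prod_l\pi_l^{(d_t)_l}$. For every $\rho\in\{1,\dots,R\}$ satisfying $\gamma(z(\rho))$, the numbers $R\lambda_t$ and $\rho\lambda_t$ are integers. Take the axioms
$$p(b^ix^Ra^\rho)\leftarrow p(ax),\ p(b^{i_1}x^{R\lambda_1}a^{\rho\lambda_1}),\dots,p(b^{i_j}x^{R\lambda_j}a^{\rho\lambda_j}),$$
$$p(b^ia^\rho)\leftarrow p(b^{i_1}a^{\rho\lambda_1}),\dots,p(b^{i_j}a^{\rho\lambda_j}).$$
Finally add $p(a)\leftarrow$, $p(aa)\leftarrow$ and $p(aax)\leftarrow p(ax)$.

A ground atom $p(aw)$ is provable if $w\in a^*$, and fails finitely otherwise. Thus an instance of a coded axiom with $x\notin a^+$ has a finitely failing body atom. The instances with $x\in a^+$, together with the ground coded axioms, are exactly the coded instances of the rules. Hence $L(\Gamma,p)$ consists of $a^+$ and the codes of true atoms. This gives the oracle algorithm and the stated equivalence.

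A fair derivation containing a false ground atom either fails or eventually selects it. Selection causes failure, or introduces a false atom $p(aw)$, or introduces the code of a false atom of smaller rank. By induction on the rank, $\Gamma$ is decisive. □

## 5. Inductive inference of EFS models and languages

### 5.1. Inference from complete data

**Theorem 5.1.** *For an admissible class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is confined.*
2. *The models of $\mathcal C$ are inferable.*
3. *The models of $\mathcal C$ are weakly inferable.*
4. *Every model of an EFS of $\mathcal C$ is decidable in time $2^{O(n)}$.*
5. *Every model of an EFS of $\mathcal C$ is recursive.*

**Proof.** Assume (1). Theorem 3.1 gives (4), and hence (5). For (2), enumerate the EFS's of $\mathcal C$ over $\Pi$, and output the first one that agrees with the facts read so far. Agreement is decidable by Theorem 3.1. Each EFS preceding the first correct one is eventually discarded, so the outputs converge. Clearly (2) implies (3).

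Now suppose that (1) fails, and take the EFS's $\Gamma_e$ of Theorem 4.1. A nonrecursive $W_e$ shows that (5) fails.

Suppose that a machine weakly infers the models $M(\Gamma_e)$. Given the characteristic function of a recursive set $W=W_e$, the oracle algorithm produces a complete presentation of $M(\Gamma_e)$. Feed it to the machine, and turn each output grammar $G$ into a program enumerating
$$\{N\mid G\text{ generates }a^{\kappa N}b^{m_0}\}.$$
All but finitely many of these programs enumerate $W$, contrary to Proposition 2.3. So (3) fails. □

The negative part uses only the EFS's $\Gamma_0\cup\{F_e\}$. It therefore holds even if the machine is told every axiom but one, and knows that the missing axiom is length-bounded.

**Corollary 5.1.** *The models of decisive variable-bounded EFS's with a single unary predicate, and with at most one variable in each axiom, are not weakly inferable.*

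**Proof.** Use Theorem 4.3 in place of Theorem 4.1 in the last argument. □

Thus no change to the procedure MIEFS of [2], or to its refinement operator, can make it identify all variable-bounded EFS's.

### 5.2. Inference from positive data

**Theorem 5.2.** *For an admissible class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is confined and locally bounded.*
2. *For all $\Pi$ and $\nu$, the models of the EFS's of $\mathcal C$ over $\Pi$ with at most $\nu$ axioms have finite elasticity.*
3. *For all $\Pi$, $\nu$ and unary $p\in\Pi$, the languages $L(\Gamma,p)$ of these EFS's are inferable from positive data.*

*Under these conditions the models in (2) are also inferable from positive data.*

**Proof.** Assume (1). Theorem 3.2 gives (2). Restricting the elements to atoms $p(w)$ shows that the languages also have finite elasticity. Both families are uniformly decidable by Theorem 3.1. Proposition 2.1 now gives (3) and the last assertion.

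Suppose that (1) fails. Then, for some $\Pi$ and $\nu$, the languages include an infinite $L$ each of whose finite subsets is contained in a finite member of the family included in $L$. If $\mathcal C$ is not locally bounded, this is Theorem 4.2. If it is not confined, apply Theorem 4.1 to the finite sets and to the set of all positive integers.

By Proposition 2.2, (3) fails. To refute (2), start with any $w_0\in L$. Given $w_0,\dots,w_{i-1}$, choose a finite member $L_i\subseteq L$ containing them, and then choose $w_i\in L\setminus L_i$. The atoms $p(w_i)$ and the corresponding models violate finite elasticity. □

**Example 5.1.** Classes (1) and (2) of Example 2.1 satisfy the conditions of both theorems. The class they generate together satisfies those of neither. Hence there is no largest inferable admissible class, for either kind of data. Class (3) separates the two theorems.

## 6. Conclusion

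For admissible classes of variable-bounded clauses, inferability is determined by the lengths of atoms. Confinement is the exact condition for model inference from complete data. Confinement together with local boundedness is the exact condition for inferring languages with a bounded number of axioms from positive data. When confinement fails, facts about auxiliary predicates cannot restore inferability, because they may all be computable from the target language.

The classification concerns identification in the limit and gives no efficient learning algorithm. Its negative half uses two alphabet symbols and the presence of the length-bounded clauses. Clauses with local variables are not covered. For them a condition on lengths is unlikely to suffice, since a clause such as $p(xy)\leftarrow q(xz)$ admits arbitrarily long body atoms but transmits only finitely much information.
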